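# Average Individual Fairness for Everyone: Learnability, Panels and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average individual fairness asks that people have nearly equal error rates, where a person's rate is averaged over a distribution of classification tasks. Known out-of-sample guarantees exempt a fraction $\beta$ of the population, at a cost that diverges as $\beta\to0$. We show that nobody needs to be exempted, even in an infinite population. For any hypothesis class of finite VC dimension $d$, this is possible on all populations if and only if the class of tasks has finite VC dimension. When both classes have dual VC dimension at most $v$, we learn from $\widetilde O(v/\varepsilon^2+dv/\varepsilon)$ past tasks a mapping that is within $\varepsilon$ of the optimal fair error and meets every person's constraint within $\varepsilon$. On a new task it requests only $O(d/\varepsilon^2)$ labels, as many as ordinary learning needs. The label bound is optimal, and for $\varepsilon\le1/d$ the task bound is optimal up to a logarithm.

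## 1 Introduction

A fairness guarantee is individual when a particular person can rely on it. Guarantees about large groups lack this property, because one person barely affects a group average. The definitions of Dwork et al. (2012) and Joseph et al. (2016) have it, but require an agreed similarity metric or a realizable model. Kearns, Roth and Sharifi-Malvajerdi (2019), henceforth KRS, found a third route. People are subject to many decisions, so each person has an error rate over tasks, and these rates can be equalized. They call this *average individual fairness* (AIF).

The optimization problem posed by KRS has a constraint for every member of the population. Their learning guarantee is weaker. With $m$ training tasks and tolerance of order $\alpha$, it protects all but an $O(\beta)$ fraction of people, and needs $\widetilde O(md/(\alpha^2\beta^2))$ labels on each new task. The exceptions may be the same people on every task, so a small community can be left entirely unprotected. For a fixed population of $N$ people KRS do protect everyone, but their mapping reads all $N$ labels of each new task, and their number of training tasks grows with $N$.

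There are reasons to expect that exceptions are unavoidable in an infinite population. A new task comes with finitely many labels, so almost nobody is observed. The usual way to enforce many constraints is to run a no-regret algorithm over them (Agarwal et al., 2018). But no-regret learning of a binary class requires finite Littlestone dimension (Ben-David et al., 2009), which even thresholds lack. Replacing the population by finitely many representatives looks circular: who represents whom depends on the classifiers we deploy, and those depend on the representatives.

### 1.1 Our Results

We solve the problem with all of its constraints. Let the hypothesis class $\mathcal H$ have VC dimension $d$. Let $\mathcal H$ and the unknown task class $\mathcal F$ have dual VC dimension at most $v$. No relation between the two classes is assumed. From $\widetilde O(v/\varepsilon^2+dv/\varepsilon)$ fully recorded past tasks, we learn a mapping from tasks to classifiers in $\mathcal H$ that has the following properties with high probability (Theorem 3.6).

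1. *Fairness:* every individual's error rate on new tasks is within $\alpha+\varepsilon$ of a common value.
2. *Accuracy:* the overall error is within $\varepsilon$ of that of the best $\alpha$-fair mapping, even though that mapping knows the distributions and sees every label.
3. *Labels:* on a new task, the mapping consults a panel of $O(d/\varepsilon^2)$ people, chosen before the task is seen.

The fairness guarantee does not involve the distribution of individuals. It therefore survives any shift in that distribution, and applies to every group, however small.

The main step is more general than AIF. We show that *any* mapping can be imitated by one that uses a small panel, while approximately preserving every individual's whole confusion matrix (Theorem 3.5).

We complement these results with lower bounds of $\Omega(v/\varepsilon^2)$ tasks and $\Omega(d/\varepsilon^2)$ labels. We also show that no task class of infinite VC dimension admits such a guarantee (Section 4). So VC dimension, and not Littlestone dimension, decides whether everyone can be protected.

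Our results are statistical. We do not claim oracle efficiency, and we leave open whether the term $dv/\varepsilon$ is needed.

### 1.2 Additional Related Work

The closest work is KRS, whose model and benchmark we use. Other attempts to strengthen statistical fairness impose constraints on rich families of groups (Hébert-Johnson et al., 2018; Kearns et al., 2018; Okoroafor, 2026). These guarantees weaken as a group's mass shrinks. Rothblum and Yona (2018) prove generalization for metric fairness while exempting a fraction of pairs. Boero et al. (2026) study pointwise constraints through an empirical dual problem. In stochastic resource allocation, primal-dual methods depend logarithmically on the number of constraints (Agrawal and Devanur, 2015). We know of no earlier AIF guarantee with $\beta=0$ whose cost is independent of the population size.

Several ingredients come from elsewhere. Solving a program that includes the new request, and keeping that request's part of the solution, is the method of Kesselheim et al. (2014) for online packing. We combine it with the bagging and out-of-bag estimation of Breiman (1996). Aden-Ali et al. (2023) turn leave-one-out bounds into high-probability bounds using martingales. Montasser (2026) and Hanneke and Shaeiri (2026) use bagging to learn VC classes robustly, protecting all perturbations of most points. We also use the sparsification of Moran and Yehudayoff (2016), and the Prod update of Cesa-Bianchi et al. (2007) with several learning rates, as in Gaillard et al. (2014).

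## 2 Model and Preliminaries

Individuals form a set $\mathcal X$ with distribution $\mathcal P$. Tasks form a class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ with distribution $\mathcal Q$. The hypothesis class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contains both constant classifiers. To avoid questions of measurability, we take these sets to be countable.

A *mapping* $\psi$ assigns to each task $f$ a distribution $\psi_f\in\Delta(\mathcal H)$.

### 2.1 AIF for Everyone

**Definition 2.1 (Error Rates).** The individual and overall error rates of $\psi$ are
$$\mathcal E(x,\psi;\mathcal Q)=\Pr_{f\sim\mathcal Q,\,h\sim\psi_f}[h(x)\ne f(x)],\qquad \operatorname{err}(\psi;\mathcal P,\mathcal Q)=\mathbb E_{x\sim\mathcal P}\,\mathcal E(x,\psi;\mathcal Q).$$

**Definition 2.2 (AIF for Everyone).** A mapping is *$\alpha$-fair* if some $\gamma\in[0,1]$ satisfies $|\mathcal E(x,\psi;\mathcal Q)-\gamma|\le\alpha$ for all $x\in\mathcal X$.

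**Definition 2.3 (Panel Mapping).** A mapping is an *$n$-panel mapping* if a draw from $\psi_f$ can be produced as follows. Choose at most $n$ individuals at random, independently of $f$. Then output a classifier using no information about $f$ except their labels.

The learner knows $\mathcal X$, $\mathcal H$ and the bounds $d,v$, but not $\mathcal F$, $\mathcal P$ or $\mathcal Q$. It can sample individuals from $\mathcal P$. It receives $m$ independent training tasks from $\mathcal Q$, each given as a complete function on $\mathcal X$.

**Remark 2.1.** Some global access to the training tasks is necessary. Take $N$ equally likely people and constant classifiers. Let $\mathcal Q$ be a point mass, either on the all-ones task or on a task with a single zero at a random person. For $\alpha=0$, accuracy in the first case requires predicting 1 with probability at least $1-\varepsilon$. Fairness in the second case caps that probability at $1/2+\varepsilon$. For $\varepsilon<1/4$ the cases must be distinguished, which takes $\Omega(N)$ labels.

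### 2.2 Notations

- The *dual VC dimension* of a class is the largest $j$ for which some $j$ of its functions take all $2^j$ joint values on $\mathcal X$. It is finite exactly when the VC dimension is finite (Assouad, 1983). It is at most $\log_2|\mathcal X|$, and is $O(D)$ for halfspaces in $\mathbb R^D$.
- $d\ge1$ bounds the VC dimension of $\mathcal H$, and $v\ge1$ bounds the dual VC dimensions of $\mathcal F$ and $\mathcal H$.
- For $\varepsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $C$, set
$$u=v+\ln(1/\delta),\qquad L=\ln(2u/\varepsilon),\qquad k=\lceil CuL/\varepsilon^2\rceil,\qquad n=\lceil Cd/\varepsilon^2\rceil.$$
- A *local test* is a binary function $g(z,h)$ of two labelings that depends only on $z(x),z(x'),h(x),h(x')$, for some fixed individuals $x,x'$. For $p\in\Delta(\mathcal H)$ we write $g(z,p)=\mathbb E_{h\sim p}\,g(z,h)$.

## 3 Learning subject to AIF for Everyone

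Fix $\alpha\in[0,1]$. Our target is the problem posed by KRS.

> **Fair Learning Problem**
> $$\mathrm{OPT}(\alpha)=\inf\{\operatorname{err}(\psi;\mathcal P,\mathcal Q):\ \psi\text{ is }\alpha\text{-fair}\}.\tag{1}$$

We first solve (1) with a mapping that reads each new task in full. We then use that mapping to reduce both the population and the hypothesis class to finite sets. Finally, we train a panel mapping to imitate it. Proofs appear in Appendix B.

### 3.1 The Empirical Problem and Refitting

A *solver* takes a tuple of $k+1$ labelings and returns a distribution in $\Delta(\mathcal H)$ for each. We require that permuting the inputs permutes the outputs in the same way. Any approximate solver for a symmetric convex program acquires this property when averaged over input orders.

Given a sample $z_1,\dots,z_{2k}$ and a solver, define a mapping $\varphi$ as follows.

> **Mapping 1: Refit**
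>
> On input $z$, choose a uniformly random $k$-subset $I\subseteq[2k]$. Run the solver on $(z_i)_{i\in I}$ together with $z$. Draw a classifier from the distribution assigned to $z$.

For a $(k+1)$-subset $J\subseteq[2k]$, let $(p^J_j)_{j\in J}$ be the solver's output on $(z_j)_{j\in J}$.

**Lemma 3.1 (Refitting).** *Fix a solver, and let $z,z_1,\dots,z_{2k}$ be i.i.d. from a distribution on $\mathcal F$ or on $\mathcal H$. With probability at least $1-\delta$ over the sample, every local test $g$ satisfies*
$$\left|\mathbb E_z\,g(z,\varphi_z)-\operatorname*{avg}_{J}\frac1{k+1}\sum_{j\in J}g(z_j,p_j^J)\right|\le\varepsilon.$$

Nothing is assumed about the stability or complexity of the solver. We apply the lemma to the following program. Here $\widehat{\mathcal P}$ is the empirical distribution of $\lceil C(d+\ln(1/\delta))/\varepsilon^2\rceil$ individuals drawn from $\mathcal P$.

> **Empirical Fair Learning Problem**
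>
> Given $k+1$ tasks $f_j$, let $\widehat{\mathcal E}(x)=\frac1{k+1}\sum_j\Pr_{h\sim p_j}[h(x)\ne f_j(x)]$. Over $p_j\in\Delta(\mathcal H)$ and $\gamma\in[0,1]$,
> $$\text{minimize }\ \mathbb E_{x\sim\widehat{\mathcal P}}\,\widehat{\mathcal E}(x)\quad\text{subject to}\quad|\widehat{\mathcal E}(x)-\gamma|\le\alpha+\varepsilon\ \text{ for all }x\in\mathcal X.\tag{2}$$

Flipping a fair coin is always feasible. Our solver returns a feasible point whose objective is within $\varepsilon$ of the infimum.

**Theorem 3.2 (Learning with All Labels).** *Apply Refit with this solver to $2k$ training tasks. With probability at least $1-3\delta$, the resulting mapping is $(\alpha+2\varepsilon)$-fair and has error at most $\mathrm{OPT}(\alpha)+7\varepsilon$.*

### 3.2 A Reduction to Finitely Many Constraints

Now fix any mapping $\psi$. Each fresh training task gives us a pair $(f,h)$ with $f\sim\mathcal Q$ and $h\sim\psi_f$. The law of this pair tells us which people resemble one another.

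**Lemma 3.3 (Representatives).** *From $k$ pairs one can construct a set $R\subseteq\mathcal X$ with $\ln|R|=O(vL)$ and a map $r:\mathcal X\to R$ such that, with probability at least $1-\delta$,*
$$\Pr\big[(f(x),h(x))\ne(f(r(x)),h(r(x)))\big]\le\varepsilon\quad\text{for all }x\in\mathcal X.\tag{3}$$

Matching $\psi$ on $R$ is not enough. A new mapping may choose classifiers that separate $x$ from $r(x)$, and simply copying the decision for $r(x)$ to $x$ would take us outside $\mathcal H$. We must therefore also require that such separations be rare. This is again one constraint per individual. The next lemma makes the number of distinct constraints finite.

**Lemma 3.4 (Pointwise Covering).** *Suppose (3) holds. From $O(uL/\varepsilon^2)$ further pairs one can construct a class $\mathcal H'\subseteq\mathcal H$ with $\ln|\mathcal H'|=O(dL)$, and a randomized rounding $h\mapsto h'\in\mathcal H'$, such that with probability at least $1-4\delta$,*
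$$\Pr[h'(x)\ne h(x)]\le16\varepsilon\quad\text{for all }x\in\mathcal X.\tag{4}$$

An ordinary cover approximates every hypothesis at a random point. This one approximates a random hypothesis at every point. Its proof uses refitting a second time.

### 3.3 Panel-Learn: Implementation and Guarantees

Let $\mathcal A=R\times\{0,1\}\times\{-1,1\}$. Let $\mathcal B$ be the set of distinct functions on $\mathcal H'$ of the form
$$b_x(a)=\mathbf 1[a(x)\ne a(r(x))],\qquad x\in\mathcal X.$$
Sauer's lemma for the dual class gives $|\mathcal B|\le(|\mathcal H'|+1)^{2v}$, so $\ln|\mathcal B|=O(dvL)$.

The constraints in $\mathcal A$ match the statistics of the representatives. Those in $\mathcal B$ keep people close to their representatives. The second family can be much larger, but it involves no task labels and only has to hold up to a constant factor. We can therefore give it a much larger learning rate.

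Given a distribution $q$ with full support on $\mathcal A\cup\mathcal B$, the Learner responds as follows.

> **Subroutine 2: Respond$(q,f)$**
>
> 1. Draw $(c_i,y_i,s_i)$, $i\in[n]$, independently from $q$ conditioned on $\mathcal A$.
> 2. Request the labels $f(c_1),\dots,f(c_n)$.
> 3. Return a classifier $a\in\mathcal H'$ minimizing
> $$\frac{\varepsilon\,q(\mathcal A)}{n}\sum_{i=1}^n s_i\mathbf 1[f(c_i)=y_i]\,a(c_i)+\frac14\sum_{b\in\mathcal B}q_b\,b(a).$$

> **Algorithm 3: Panel-Learn$(\psi)$**
>
> 1. Construct $R$, $r$, $\mathcal H'$ and the rounding by Lemmas 3.3 and 3.4.
> 2. Set $T=\lceil\varepsilon^{-2}\ln(2|\mathcal A|/\delta)+\varepsilon^{-1}\ln(2|\mathcal B|/\delta)\rceil$. Let $q_1$ spread mass $1/2$ uniformly over each of $\mathcal A$ and $\mathcal B$.
> 3. For $t=1,\dots,T$, take a fresh training task $f$, draw $h\sim\psi_f$, and round it to $h'$. Let $\widehat h=\mathrm{Respond}(q_t,f)$. Set
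> $$\ell_{(c,y,s)}=\varepsilon s\,\mathbf 1[f(c)=y]\,\big(\widehat h(c)-h'(c)\big),\qquad \ell_b=\tfrac14\big(b(\widehat h)-b(h')\big),$$
> and update $q_{t+1,i}\propto q_{t,i}(1+\ell_i)$.
> 4. Output the mapping $\widehat\psi$ that, on task $f$, chooses $t\in[T]$ uniformly and runs $\mathrm{Respond}(q_t,f)$.

The output is an $n$-panel mapping. It never calls $\psi$ after training.

**Theorem 3.5 (A Panel Can Imitate Any Mapping).** *Panel-Learn uses $O(uL/\varepsilon^2+dvL/\varepsilon)$ training tasks. For any mapping $\psi$, with probability at least $1-7\delta$, every $x\in\mathcal X$ and $y\in\{0,1\}$ satisfy*
$$\left|\Pr_{f,\,\widehat h\sim\widehat\psi_f}[f(x)=y,\ \widehat h(x)=1]-\Pr_{f,\,h\sim\psi_f}[f(x)=y,\ h(x)=1]\right|\le142\varepsilon.$$

### 3.4 The Generalization Theorem

Applying Panel-Learn to the mapping of Theorem 3.2 gives our main result.

**Theorem 3.6 (Fairness for Everyone).** *There is a learner that uses*
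$$m=O\!\left(\left(\frac{v+\ln(1/\delta)}{\varepsilon^2}+\frac{dv}{\varepsilon}\right)L\right)$$
*training tasks and $O((d+\ln(1/\delta))/\varepsilon^2)$ samples from $\mathcal P$, and outputs an $O(d/\varepsilon^2)$-panel mapping $\widehat\psi$. For all $\mathcal P$ and $\mathcal Q$, with probability at least $1-\delta$,*
$$\widehat\psi\text{ is }(\alpha+\varepsilon)\text{-fair}\qquad\text{and}\qquad\operatorname{err}(\widehat\psi;\mathcal P,\mathcal Q)\le\mathrm{OPT}(\alpha)+\varepsilon.$$

The guarantee also carries over to realized decisions. Suppose one classifier is drawn for each of $M$ new tasks. By Fact B.2, with probability $1-\delta$ every person's actual fraction of errors is within $O(\sqrt{u/M})$ of their error rate.

## 4 Lower Bounds and a Characterization

Each resource is needed even when the other is unlimited.

**Theorem 4.1 (Tasks).** *Let $v\ge1$ and $0\le\alpha\le\varepsilon\le10^{-4}$. There is an instance with $d=1$ and dual dimensions at most $v$ on which the fairness and accuracy guarantees of Theorem 3.6, with $\delta=1/4$, require $\Omega(v/\varepsilon^2)$ training tasks. This holds even if $\mathcal P$ is known and new tasks are seen in full.*

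**Theorem 4.2 (Labels).** *Let $d\ge1$ and $\varepsilon\le1/8$. There is an instance with VC dimension $d$ and $v=O(\log(d/\varepsilon))$ on which every panel mapping with error at most $\mathrm{OPT}(0)+\varepsilon$ has panel size $\Omega(d/\varepsilon^2)$.*

Theorem 4.2 is the usual agnostic lower bound, placed in this model. The construction for Theorem 4.1 can be embedded in any task class of infinite VC dimension, which yields a characterization.

**Theorem 4.3 (Learnability).** *Let $\mathcal F$ and $\mathcal H$ be classes on a domain $\mathcal U$, where $\mathcal H$ has finite VC dimension and contains the constants. The following are equivalent.*

1. *$\mathcal F$ has finite VC dimension.*
2. *For all $\varepsilon,\delta$ there are finite bounds on the number of training tasks and on the panel size under which the fairness and accuracy guarantees of Theorem 3.6 can be met, on every population $\mathcal X\subseteq\mathcal U$ and for all $\alpha,\mathcal P,\mathcal Q$.*
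3. *The same holds with no restriction on the panel.*

## Appendix

## A Learning subject to False Positive AIF

Let $\rho_x=\Pr[f(x)=0]$ and $\mathrm{FP}(x)=\Pr[f(x)=0,\ h(x)=1]$. The individual false positive rate is $\mathrm{FP}(x)/\rho_x$.

**Theorem A.1.** *Suppose $\rho_x\ge\rho>0$ for all $x$. Then Theorem 3.6 holds with fairness and $\mathrm{OPT}$ defined through false positive rates, after replacing $\varepsilon$ by $\rho\varepsilon$ in the resource bounds.*

*Proof.* By Fact B.2, $k$ additional tasks give estimates with $|\widetilde\rho_x-\rho_x|\le\varepsilon$ for all $x$, except with probability $\delta$. Replace the constraints of (2) by
$$|\widehat{\mathrm{FP}}(x)-\gamma\widetilde\rho_x|\le\alpha\widetilde\rho_x+3\varepsilon.$$
These are convex, and the zero classifier with $\gamma=0$ satisfies them. So does any fair mapping whose empirical values $\widehat{\mathrm{FP}}(x)$ are all within $\varepsilon$ of their means.

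The proof of Theorem 3.2 therefore gives the same accuracy, together with $|\mathrm{FP}(x)-\gamma\widetilde\rho_x|\le\alpha\widetilde\rho_x+4\varepsilon$ for all $x$. Replacing $\widetilde\rho_x$ by $\rho_x$ costs $2\varepsilon$, and Theorem 3.5 costs $142\varepsilon$. Divide by $\rho_x$, and rescale $\varepsilon$ and $\delta$. ∎

## B Proofs of Section 3

### B.1 Preliminary Tools

**Fact B.1 (Sauer's Lemma; Haussler, 1995).** A binary class of VC dimension at most $w$ has at most $(j+1)^w$ patterns on $j$ points, and at most $(ej/w)^w$ if $j\ge w$. For any distribution $q$, it has a subclass of size at most $e(w+1)(2e/\varepsilon)^w$ that approximates each member within $\varepsilon$ in $L_1(q)$.

Apply the pattern bound to the dual classes. On $j\ge v$ pairs from $\mathcal F\times\mathcal H$, or from $\mathcal H\times\mathcal H$, local tests produce at most $2^{16}(ej/v)^{4v}$ patterns. Hence **the class of local tests has VC dimension $O(v)$**.

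**Fact B.2 (see Boucheron et al., 2013, Chapters 6 and 13).** Let $D$ be the largest absolute difference between true and empirical means over a binary class of VC dimension at most $w$, on at least $j$ i.i.d. samples. For an absolute constant $C_0$,
$$\mathbb E D\le C_0\sqrt{w/j},\qquad \mathbb E e^{\lambda D}\le\exp\!\Big(\lambda C_0\sqrt{w/j}+\frac{\lambda^2}{8j}\Big)\quad(\lambda\ge0).\tag{5}$$

Call a nonnegative variable *$(w,j)$-small* if it satisfies (5). By Jensen's inequality, smallness is preserved by conditional expectation and by averaging, however dependent the averaged variables are. By Markov's inequality, a small variable exceeds $C_0\sqrt{w/j}+\sqrt{\ln(1/\delta')/(2j)}$ with probability at most $\delta'$. Our choice of $k$ thus gives
$$\Pr[D>\varepsilon]\le\varepsilon\delta\quad\text{whenever }D\text{ is }(O(v),k)\text{-small}.\tag{6}$$

**Lemma B.3 (Prod with Fresh Samples).** *Suppose that for each fully supported distribution $q$ on a finite set, an experiment returns a random vector $\ell$ with entries in $[-1/2,1/2]$ and $\mathbb E_q\langle q,\ell\rangle\le\varepsilon^2$. Here $\mathbb E_q$ denotes expectation in the experiment for $q$. Run $T$ experiments with fresh randomness, updating $q_{t+1,i}\propto q_{t,i}(1+\ell_{t,i})$. With probability at least $1-2\delta$, every $i$ satisfies*
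$$\frac1T\sum_{t=1}^T\mathbb E_{q_t}[\ell_i-2\ell_i^2]\le\varepsilon^2+\frac2T\ln\frac1{q_{1,i}\delta}.$$

*Proof.* Put $\Pi_i=\prod_t(1+\ell_{t,i})$. The total weight
$$\sum_iq_{1,i}\Pi_i=\prod_t(1+\langle q_t,\ell_t\rangle)$$
has expectation at most $e^{\varepsilon^2T}$. So with probability $1-\delta$, every $i$ satisfies $\ln\Pi_i\le\varepsilon^2T+\ln(1/(q_{1,i}\delta))$.

Let $\mu_{t,i}=\mathbb E_{q_t}[\ell_i-2\ell_i^2]$. For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$, and hence $\mathbb E_{q_t}(1+\ell_i)^{-1}\le e^{-\mu_{t,i}}$. It follows that $\mathbb E[\Pi_i^{-1}e^{\sum_t\mu_{t,i}}]\le1$. Therefore
$$\sum_t\mu_{t,i}\le\ln\Pi_i+\ln\frac1{q_{1,i}\delta}$$
except with probability $q_{1,i}\delta$. Take a union bound over $i$ and combine the two estimates. ∎

### B.2 Refitting

*Proof of Lemma 3.1.* Let $p^I(z)$ be the distribution assigned to $z$ when the solver runs on $(z_i)_{i\in I}$ and $z$. Thus $\varphi_z=\operatorname{avg}_I p^I(z)$. With the supremum taken over local tests, define
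$$D_I=\sup_g\Big|\mathbb E_z\,g(z,p^I(z))-\frac1k\sum_{j\notin I}g(z_j,p^I(z_j))\Big|.$$

Fix $I$ and condition on $(z_i)_{i\in I}$. For each $j\notin I$, independently draw $h_j\sim p^I(z_j)$. The $k$ pairs $(z_j,h_j)$ are i.i.d., so their uniform deviation over local tests is $(O(v),k)$-small. The expectation of that deviation over the $h_j$ is at least $D_I$. Hence $D_I$ is small, and so is $\operatorname{avg}_I D_I$. By (6), this average is at most $\varepsilon$ with probability at least $1-\delta$.

The map $(I,j)\mapsto(I\cup\{j\},j)$ is a bijection from pairs with $j\notin I$ to pairs $(J,j)$ with $j\in J$. Symmetry of the solver gives $p^I(z_j)=p_j^{I\cup\{j\}}$. Consequently, for every $g$,
$$\operatorname*{avg}_I\frac1k\sum_{j\notin I}g(z_j,p^I(z_j))=\operatorname*{avg}_J\frac1{k+1}\sum_{j\in J}g(z_j,p^J_j).$$
The difference in the lemma is therefore at most $\operatorname{avg}_I D_I$. ∎

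*Proof of Theorem 3.2.* For every mapping $\psi$,
$$|\operatorname{err}(\psi;\mathcal P,\mathcal Q)-\operatorname{err}(\psi;\widehat{\mathcal P},\mathcal Q)|\le\mathbb E_f\sup_{h\in\mathcal H}|\mathcal P(h\ne f)-\widehat{\mathcal P}(h\ne f)|.\tag{7}$$
The right side is an average of deviations over classes of VC dimension at most $d$. By Fact B.2 it is at most $\varepsilon$ with probability $1-\delta$. Fix such a $\widehat{\mathcal P}$.

Let $\widehat{\mathcal E}^J$ and $\gamma^J$ belong to the solution of (2) on $J$. By Lemma 3.1, with probability $1-\delta$,
$$\Big|\mathcal E(x,\varphi;\mathcal Q)-\operatorname*{avg}_J\widehat{\mathcal E}^J(x)\Big|\le\varepsilon\quad\text{for all }x.\tag{8}$$
Averaging the constraints of (2) shows that $\varphi$ is $(\alpha+2\varepsilon)$-fair, with $\gamma=\operatorname{avg}_J\gamma^J$.

For accuracy, fix an $\alpha$-fair $\psi^\star$ with error at most $\mathrm{OPT}(\alpha)+\varepsilon$. Call $J$ *good* if, for every local test $g$, the average of $g(f_j,\psi^\star_{f_j})$ over $j\in J$ is within $\varepsilon$ of its mean. As in the preceding proof, the deviation involved is small. Each $J$ is therefore bad with probability at most $\varepsilon\delta$. By Markov's inequality, with probability $1-\delta$ at most an $\varepsilon$ fraction of the sets $J$ are bad.

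On a good $J$, the mapping $\psi^\star$ is feasible for (2). Hence
$$\mathbb E_{\widehat{\mathcal P}}\,\widehat{\mathcal E}^J\le\operatorname{err}(\psi^\star;\widehat{\mathcal P},\mathcal Q)+2\varepsilon\le\mathrm{OPT}(\alpha)+4\varepsilon.$$
The bad sets add at most $\varepsilon$ to the average over $J$. Each of (8) and (7) adds another $\varepsilon$. ∎

### B.3 Representatives and Pointwise Covering

*Proof of Lemma 3.3.* Call two individuals equivalent if all $2k$ sampled functions agree on them. Choose one representative from each class. By Fact B.1, $|R|\le(k+1)^{2v}$, and $\ln(k+1)=O(L)$. The event in (3) is a local test whose empirical mean is zero. By (6), all such tests have mean at most $\varepsilon$, with probability at least $1-\delta$. ∎

*Proof of Lemma 3.4.* There are three steps. In the first two, the samples of $h$ come from fresh pairs.

**Step 1: a rounding that works on $R$.** For a distribution $q$ on $R$, let $\mathcal H_q\subseteq\mathcal H$ be the cover from Fact B.1. The experiment for $q$ draws $h$, finds a nearest $z\in\mathcal H_q$ in $L_1(q)$, and returns
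$$\ell_c=\varepsilon\,\mathbf 1[z(c)\ne h(c)],\qquad c\in R.$$
Then $\langle q,\ell\rangle\le\varepsilon^2$. Apply Lemma B.3 with uniform $q_1$ for $T_1=\lceil\varepsilon^{-2}\ln(|R|/\delta)\rceil$ rounds.

From now on, obtain $z$ from $h$ by choosing $t\in[T_1]$ uniformly and taking the nearest member of $\mathcal H_{q_t}$. Thus $z$ lies in the finite set $Z=\bigcup_t\mathcal H_{q_t}$. With probability $1-2\delta$, every $c\in R$ satisfies
$$\varepsilon\Pr[z(c)\ne h(c)]-2\varepsilon^2\le3\varepsilon^2.$$
Together with (3), this gives
$$\Pr[z(r(x))\ne h(x)]\le6\varepsilon\quad\text{for all }x.\tag{9}$$

**Step 2: returning to $\mathcal H$.** The function $z\circ r$ approximates $h$, but need not belong to $\mathcal H$. Consider a solver which, given $k+1$ functions $z_j$, chooses $p_j\in\Delta(\mathcal H)$ to minimize
$$\sup_x\frac1{k+1}\sum_j\Pr_{a\sim p_j}[a(x)\ne z_j(r(x))]$$
to within $\varepsilon$. Draw $2k$ fresh pairs $(z_j,h_j)$, and let $\varphi$ be the Refit mapping of this solver on the $z_j$.

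On a subset $J$, the point masses at the $h_j$ are a candidate solution. By (9), the solver's value is at most $7\varepsilon+D_J$, where $D_J$ is the uniform deviation of $(z_j,h_j)_{j\in J}$ over local tests. By (6), $\operatorname{avg}_J D_J\le\varepsilon$ with probability $1-\delta$. Lemma 3.1 then gives, with a further failure probability $\delta$,
$$\Pr_{z,\,a\sim\varphi_z}[a(x)\ne z(r(x))]\le9\varepsilon\quad\text{for all }x.\tag{10}$$

**Step 3: sparsification.** Fix $z\in Z$. By the expectation bound in Fact B.2 for the dual of $\mathcal H$, some multiset of $k$ hypotheses reproduces $\Pr_{a\sim\varphi_z}[a(x)=1]$ within $\varepsilon$ at every $x$. Let $\mathcal H'$ be the union of these multisets. Then
$$|\mathcal H'|\le kT_1\,e(d+1)(2e/\varepsilon)^d,$$
so $\ln|\mathcal H'|=O(dL)$.

To round $h$, obtain $z$ as in Step 1 and draw $h'$ uniformly from its multiset. By (10), $\Pr[h'(x)\ne z(r(x))]\le10\varepsilon$ for every $x$. Adding (9) proves (4). ∎

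### B.4 Proofs of Theorems 3.5 and 3.6

*Proof of Theorem 3.5.* The task count follows from $\ln|\mathcal A|=O(vL)$ and $\ln|\mathcal B|=O(dvL)$. Condition on (3) and (4), which together fail with probability at most $5\delta$.

We first check the hypothesis of Lemma B.3. Fix $q$ and $f$, and define
$$\operatorname{cost}(a)=\varepsilon\sum_{(c,y,s)\in\mathcal A}q_{(c,y,s)}\,s\,\mathbf 1[f(c)=y]\,a(c)+\frac14\sum_{b\in\mathcal B}q_b\,b(a).$$
Then $\langle q,\ell\rangle=\operatorname{cost}(\widehat h)-\operatorname{cost}(h')$.

Respond minimizes this cost with the first sum replaced by a sample estimate. As $a$ varies, the functions $(c,y,s)\mapsto s\mathbf 1[f(c)=y]a(c)$ are differences of members of two binary classes of VC dimension at most $d$, one for each sign. By Fact B.2, the largest estimation error over $a$ has expectation at most $2\varepsilon C_0\sqrt{d/n}\le\varepsilon^2/2$. Since $h'\in\mathcal H'$, the quantity $\operatorname{cost}(\widehat h)-\operatorname{cost}(h')$ is at most twice that error. Hence $\mathbb E_q\langle q,\ell\rangle\le\varepsilon^2$.

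Now apply Lemma B.3, at a failure probability of $2\delta$. Averaging the experiment over $t$ gives $\widehat h$ exactly the law $\widehat\psi_f$.

**Constraints in $\mathcal A$.** Here $\ell_i^2\le\varepsilon^2$, and the right side of Lemma B.3 is at most $3\varepsilon^2$. Using both signs, for all $c\in R$ and $y$,
$$\big|\Pr[f(c)=y,\ \widehat h(c)=1]-\Pr[f(c)=y,\ h'(c)=1]\big|\le5\varepsilon.\tag{11}$$

**Constraints in $\mathcal B$.** By (3) and two applications of (4), $\mathbb E\,b_x(h')\le33\varepsilon$. Since $b$ is binary,
$$\ell_b-2\ell_b^2\ge\tfrac18b(\widehat h)-\tfrac38b(h').$$
The right side of Lemma B.3 is at most $\varepsilon^2+2\varepsilon$. So for every $x$,
$$\Pr[\widehat h(x)\ne\widehat h(r(x))]\le99\varepsilon+8\varepsilon^2+16\varepsilon\le119\varepsilon.\tag{12}$$

**Conclusion.** Fix $x$ and $y$, and put $c=r(x)$. Compare the probability of the value $(y,1)$ along the chain
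$$(f(x),\widehat h(x)),\quad(f(c),\widehat h(c)),\quad(f(c),h'(c)),\quad(f(c),h(c)),\quad(f(x),h(x)).$$
The first step changes it by at most $120\varepsilon$, by (3) and (12). The other three change it by at most $5\varepsilon$, $16\varepsilon$ and $\varepsilon$, by (11), (4) and (3) respectively. The total is $142\varepsilon$. ∎

*Proof of Theorem 3.6.* Run Panel-Learn, with fresh tasks, on the mapping from Theorem 3.2. An individual's error rate equals
$$\Pr[f(x)=0,\ h(x)=1]+\Pr[f(x)=1]-\Pr[f(x)=1,\ h(x)=1].$$
By Theorem 3.5, every individual's error rate changes by at most $284\varepsilon$, and hence so does the overall error. With probability $1-10\delta$, the output is therefore $(\alpha+286\varepsilon)$-fair and has error at most $\mathrm{OPT}(\alpha)+291\varepsilon$. Rescale $\varepsilon$ and $\delta$ by constants. ∎

## C Proofs of Section 4

In the first two proofs, labels are $\pm1$.

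### C.1 Proof of Theorem 4.1

Let $\mathcal X=\{\pm1\}^v\cup\{o\}$, let $\mathcal P$ be uniform, and let $\mathcal H$ consist of the constants. Since $|\mathcal X|<2^{v+1}$, all dual dimensions are at most $v$. The tasks are $f_0$ and $f_{i,b}$, for $i\in[v]$ and $b\in\{\pm1\}$:
$$f_0(x)=1,\quad f_0(o)=-1,\qquad f_{i,b}(x)=bx_i,\quad f_{i,b}(o)=1.$$
Put $\eta=160\varepsilon$. For a uniformly random $\theta\in\{\pm1\}^v$, let
$$\mathcal Q_\theta(f_0)=\tfrac12,\qquad\mathcal Q_\theta(f_{i,b})=\frac{1+\eta b\theta_i}{4v}.$$

A mapping is described by its mean predictions $a_0,a_{i,b}\in[-1,1]$. Write $\sigma_i=a_{i,1}+a_{i,-1}$ and $\tau_i=a_{i,1}-a_{i,-1}$. The correlation $A=1-2\mathcal E$ is
$$A(x)=\frac{a_0}2+\frac1{4v}\sum_i x_i(\tau_i+\eta\theta_i\sigma_i),\qquad A(o)=-\frac{a_0}2+\frac1{4v}\sum_i(\sigma_i+\eta\theta_i\tau_i).$$
The choice $a_0=(1-\eta)/2$ and $a_{i,b}=(1-\eta)/(1+\eta b\theta_i)$ gives everyone correlation $(1-\eta)/4$. Thus $\mathrm{OPT}(\alpha)\le V:=\frac12-\frac{1-\eta}8$.

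**A successful mapping reveals most of $\theta$.** Suppose a mapping is $2\varepsilon$-fair and has error at most $V+\varepsilon$. Then every error rate is at most $V+5\varepsilon$, so $A\ge(1-\eta)/4-10\varepsilon$ everywhere. Add $A(o)$ to the average of $A$ over the cube, and use $|\tau_i|\le2$. This gives
$$\frac1v\sum_i\sigma_i\ge2-4\eta-80\varepsilon\ge1.9.$$
Since $\sigma_i\le2$, at least $0.9v$ coordinates have $\sigma_i\ge1$.

The range of $A$ over the cube is at most $8\varepsilon$, so
$$\sum_i|\tau_i+\eta\theta_i\sigma_i|\le16\varepsilon v.$$
A coordinate with $\sigma_i\ge1$ and $\theta_i\tau_i\ge0$ contributes at least $\eta$ to this sum. There are at most $0.1v$ such coordinates. Hence $-\operatorname{sign}\tau_i=\theta_i$ on at least $0.8v$ coordinates. A learner that succeeds with probability $3/4$ therefore guesses an expected fraction at least $0.6$ of the signs.

**Few tasks cannot reveal this much.** Flipping one sign gives a KL divergence of
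$$\frac{\eta}{2v}\ln\frac{1+\eta}{1-\eta}\le\frac{2\eta^2}v$$
per task. By Pinsker's inequality, $m$ tasks allow each sign to be guessed with probability at most $\frac12+\frac\eta2\sqrt{m/v}$. Thus $m\ge v/(25\eta^2)$. ∎

### C.2 Proof of Theorem 4.2

Put $\eta=4\varepsilon$, and let $M$ be the least odd integer at least $\eta^{-3}$. Let $\mathcal X$ consist of $d$ blocks of $M$ people, with $\mathcal P$ uniform. Let $\mathcal H$ contain all classifiers that are constant on each block. The dual dimensions are at most $\log_2(dM)=O(\log(d/\varepsilon))$.

To draw a task, choose $\theta\in\{\pm1\}^d$ uniformly, and label block $i$ independently with mean $\eta\theta_i$. Predicting the majority label of each block is $0$-fair by symmetry, and is at least as accurate as predicting $\theta$. So $\mathrm{OPT}(0)\le(1-\eta)/2$. A mapping within $\varepsilon$ of this needs overall correlation at least $\eta/2$.

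Fix a panel of $s$ people, with $s_i$ in block $i$. By Pinsker's inequality, the prediction on block $i$ has correlation at most $\eta\sqrt{2s_i}$ with $\theta_i$. It therefore has correlation at most $\eta^2\sqrt{2s_i}$ with any unobserved label in that block. By concavity, the overall correlation is at most
$$\eta^2\sqrt{2s/d}+\frac{s}{dM}.$$
For $s\le d/(32\eta^2)$ this is less than $\eta/2$. Averaging over the random panel completes the proof. ∎

### C.3 Proof of Theorem 4.3

Finite VC dimension implies finite dual dimension, and restricting to a subpopulation increases neither. So Theorem 3.6 gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, suppose $\mathcal F$ has infinite VC dimension, and let $d$ be the VC dimension of $\mathcal H$. Fix $\varepsilon=10^{-4}$ and any $v\ge1$, and put $K=2^v+1$. Let $\mathcal X$ be a set of $KM$ points shattered by $\mathcal F$, with $\mathcal P$ uniform.

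Partition $\mathcal X$ at random into $K$ equal parts. By Sauer's lemma and Hoeffding's inequality for sampling without replacement, the probability that some $h\in\mathcal H$ has a part average more than $\varepsilon/2$ from its overall average is at most
$$2K(KM+1)^d e^{-M\varepsilon^2/2}.$$
For large $M$ this is below 1, so we can fix a partition with no such $h$. Identify its parts with the $K$ individuals of Section C.1. Because $\mathcal X$ is shattered, each task of that section is realized by a member of $\mathcal F$ that is constant on the parts. Because $\mathcal H$ contains the constants, $\mathrm{OPT}(0)\le V$.

Suppose a learner outputs, with probability $3/4$, an $(\varepsilon/2)$-fair mapping with error at most $V+\varepsilon/2$. Replace each of its classifiers by the random constant classifier with the same overall mean. The new error rate of each part is within $\varepsilon/2$ of the former average error rate of its members. The new mapping is therefore $\varepsilon$-fair and has error at most $V+\varepsilon$.

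Section C.1 now shows that the learner uses $\Omega(v/\varepsilon^2)$ tasks. Since $v$ was arbitrary, no finite number of tasks suffices for all populations. ∎
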